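# On the Smallest Possible Distribution-Wise Variance of Calibrated Samplers and Randomly Weighted Gibbs Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan (2024) found that repeated runs of neural network training make nearly independent errors and have almost the same true error rate. We prove limits on both findings for idealized trainings which draw a model from a posterior. Let $\Delta$ be the drop in mean error as the training set grows from $N$ to $2N$ examples. Variances are over the random seed, averaged over training sets and over sizes in this range. (1) In $k$-way classification, a posterior sampler or random interpolator that is calibrated on pairs of test examples has true-error variance at least $\Delta^2/(8kN)$, whatever its prior. (2) The mean squared covariance between its predictions obeys the same bound, which gives a converse to the pinning lemma. (3) A Gibbs learner with random example weights of hazard rate at least $1/\kappa$ needs no calibration. For every prior, task and bounded nonnegative loss, its variance is at least $\Delta^2/(3\kappa RN)$, where $R$ bounds its mean test loss. (4) Examples attain these bounds up to absolute constants.

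## 1 Introduction

The variance in test-set error between runs of training has two parts. One comes from the finite size of the test-set. The other is the *distribution-wise variance* $\sigma^2$, the variance of the true error rate. For binary classification under class-wise calibration, Jordan (2024) proves that the expected variance on $n$ test examples is

$$\frac{\text{mean error}}{2n}+\Big(1-\frac1n\Big)\sigma^2. \tag{1}$$

He measures $\sigma\approx0.03\%$ on CIFAR-10 and ImageNet, observes that errors on different examples are close to independent, and drops the second term.

His theorems show that the first term is unavoidable. They leave open whether the second can be made as small as we like. We ask the following questions.

1. Can a calibrated training have no distribution-wise variance, or exactly independent errors?
2. If not, how small can these quantities be at a given training set size?
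3. Does any floor remain without calibration?

We answer them for algorithms which draw a model from a posterior. The variance turns out to be bounded below by how much the algorithm still gains from more data, with no dependence on the architecture or the number of parameters.

- Class-wise calibration forces a posterior sampler to have variance at least of the order of its squared learning curve slope. (Section 3.1)
- When doubling the data reduces the error by a constant, this floor is of order $N^{-2}$. Calibration on pairs raises it to $N^{-1}$ on average over sizes, and also forces predictions to be correlated. (Section 3.2)
- The higher floor is optimal in $N$, $k$ and $\Delta$ simultaneously, even for exactly Bayesian learners. (Section 3.3)
- Gibbs learners with suitably random example weights have a floor of order $N^{-1}$ without any calibration. (Section 3.4)

These results concern idealizations of training, and we do not prove that SGD satisfies their hypotheses. Section 4.3 shows that some hypotheses are needed.

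### 1.1 Related work

Jiang et al. (2022) observed that ensembles of independent runs are approximately class-wise calibrated. Jordan (2024) deduced that test-set variance is at least the mean error divided by $nk$. That bound vanishes as the test-set grows, so it says nothing about $\sigma^2$. Our pair calibration is a two-input version of a condition which Johnson et al. (2024) study for two labels on one input.

Theory on the true error of posterior samples has mostly aimed to show that it concentrates. Theisen et al. (2021) conjectured this for random interpolators, and Chen and El Alaoui (2026) proved it for linear classifiers under two Gaussian data models. Barbier (2019) gives upper bounds on overlap fluctuations in perturbed Bayes-optimal inference. We know of no earlier lower bound of order $1/N$ for arbitrary priors.

The pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012) says that revealing up to $N$ random coordinates of a random vector reduces typical covariances to $O(N^{-1/2})$. Our Equation 2 is the variance-decrement identity behind the version of Barak et al. (2011). Jain et al. (2019) showed that this rate is optimal, using the Sherrington–Kirkpatrick model. Their bound covers absolute covariances and every choice of revealed coordinates, in that one model. Ours concerns squared covariances and random coordinates, and holds for every distribution.

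The proofs of Theorems 1 and 4 bound a response by a product of fluctuations, a classical idea in statistical physics (see Ito and Dechant, 2020). Plummer (2026) applies it to changes in the temperature of a posterior. To handle changes in sample size, we combine it with an integration by parts familiar from Stein's method (Peköz and Röllin, 2011).

## 2 Setup

**Notation.** A task is a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,k\}$, with $k\ge2$. It may be fixed or random. A hypothesis $h$ assigns to each input a probability vector $h(x)$, from which its prediction is drawn. Deterministic classifiers are the one-hot case. Write $\mathrm{err}_{x,y}(h)=1-h_y(x)$ and $\mathrm{err}(h)=\mathbb E_{(x,y)\sim\mathcal D}[\mathrm{err}_{x,y}(h)]$.

The algorithm receives $t$ independent examples from $\mathcal D$. The symbols $\langle\cdot\rangle$, $\mathrm{Var}$ and $\mathrm{Cov}$ refer to its seed, with the task and training set held fixed. The symbol $\mathbb E$ averages over everything else. Define

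$$e_t=\mathbb E\langle \mathrm{err}(h)\rangle,\qquad s_t=e_t-e_{t+1},\qquad \sigma_t^2=\mathbb E\,\mathrm{Var}(\mathrm{err}(h)).$$

Thus $\sigma_t^2$ includes no variance due to resampling the training set. For a finite set $I$ of sizes let $\Delta_I=\sum_{t\in I}s_t$, and let $\Delta=e_N-e_{2N}$.

For two fresh examples $(x,y)$ and $(x',y')$, put

$$q_a=\langle h_a(x)\rangle,\quad q'_b=\langle h_b(x')\rangle,\quad Q_{ab}=\langle h_a(x)h_b(x')\rangle,\quad C_{ab}=Q_{ab}-q_aq'_b.$$

We measure the dependence between predictions by $\rho_t^2=\mathbb E\sum_{a,b}C_{ab}^2$.

**Samplers.** The *sampler* with prior $\pi$ draws $h$ from the measure proportional to $\pi(dh)\prod_{i\le t}h_{y_i}(x_i)$. We assume that the normalizing constant is almost surely positive for every $t$. For softmax networks this is the Bayesian posterior. For deterministic classifiers it is the random interpolator, which redraws $h\sim\pi$ until it fits the training set. The prior need not have generated the task.

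## 3 The floor on distribution-wise variance

### 3.1 Can the variance be zero?

**Definition 1.** An algorithm is **class-wise calibrated** at size $t$ if $P(y=a\mid q_a)=q_a$ for every class $a$.

The probability includes the draw of the training set, so this is weaker than calibration on each training set.

**Theorem 1.** *A sampler which is class-wise calibrated at size $t$ has $\sigma_t^2\ge s_t^2/(k-1)$.*

Such a sampler has zero variance only where its learning curve is flat. Equality holds at $t=0$ for a single input with a uniformly random label. However, a typical slope is $s_t\approx\Delta/N$, which gives a floor of only $N^{-2}$.

### 3.2 Errors cannot be too independent

**Definition 2.** An algorithm is **pair-calibrated** at size $t$ if $P(y=a,\,y'=b\mid Q)=Q_{ab}$ for all $a,b$.

In words, the frequencies with which runs assign labels to a pair of inputs are a calibrated forecast of the two true labels. This implies Definition 1.

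A sampler is pair-calibrated at every size when it is *well-specified*, meaning that the input distribution is fixed and the labels come from a target $f\sim\pi$. The condition can also hold on a fixed task. For example, take homogeneous halfspaces with standard Gaussian inputs and a standard Gaussian prior. By rotation invariance the law of $(Q,y,y')$ is the same for every target, so the sampler is pair-calibrated for each one.

The following is our main result (proof in Appendix A.2).

**Theorem 2.** *Let $I$ be a finite nonempty set of sizes. If a sampler is pair-calibrated at every size from $\min I$ to $\max I$, then*

$$\sum_{t\in I}\sigma_t^2\ \ge\ \sum_{t\in I}\rho_t^2\ \ge\ \frac{\Delta_I^2}{8k}.$$

*In particular, for $I=\{N,\dots,2N-1\}$ the averages of $\sigma_t^2$ and $\rho_t^2$ are at least $\Delta^2/(8kN)$.*

The proof starts from the identity

$$s_t=\mathbb E\sum_{a,b}\frac{C_{ab}^2}{q'_b}. \tag{2}$$

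The difficulty is the denominator. An unlikely label can teach a great deal while contributing little covariance. For a single input with a biased binary label, $\rho_0^2$ is exactly $s_0^2$, so no argument at one sample size can succeed.

We show that this cannot keep happening. If an unlikely label at $x'$ is informative about other inputs, then their labels are informative about it, and they tend to push its probability lower still. A nonnegative martingale can do only a limited amount of this near zero. As a result, unlikely labels account for a limited amount of learning over the entire curve.

Theorem 2 has three consequences for samplers that are pair-calibrated on $N\le t<2N$.

**The floor holds at most sizes.** Suppose $s_t\ge d/N>0$ throughout this range, and let $\eta>0$. Apply the theorem to the set of sizes where $\sigma_t^2<\eta d^2/(8kN)$. It follows that this set has fewer than $\eta N$ elements.

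**Error covariances have order $N^{-1/2}$.** When $k=2$, every $C_{ab}$ equals $\pm\mathrm{Cov}(\mathrm{err}_{x,y},\mathrm{err}_{x',y'})$. Hence

$$\frac{\Delta^2}{64N}\ \le\ \frac1N\sum_{t=N}^{2N-1}\mathbb E\big[\mathrm{Cov}(\mathrm{err}_{x,y},\mathrm{err}_{x',y'})^2\big]\ \le\ \frac{\Delta}{8N}.$$

The upper bound is the pinning lemma, and follows from Equation 2 because $1/q'_1+1/q'_2\ge4$. Any random binary vector defines a well-specified sampler, with its coordinates as inputs. So the pinning rate is tight in mean square for *every* distribution whose $\Delta$ is bounded away from zero.

**The variance formula has a bias.** For deterministic binary classifiers, dropping the second term of Equation 1 underestimates test-set variance by at least $(1-1/n)\Delta^2/(16N)$ on average. For constant $\Delta$, the neglected term is at least comparable to the retained one once the test-set is as large as the training set.

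### 3.3 The floor is attained

**Theorem 3.** *Let $k\ge2$, $N\ge1$ and $\delta\in\{\frac1{4N},\frac2{4N},\dots,\frac12\}$. There is a well-specified sampler such that, for all $t<2N$,*

$$\frac{\delta}{16N}\le s_t\le\frac{\delta}{2N}\qquad\text{and}\qquad \rho_t^2\le\sigma_t^2\le\frac{3\delta^2}{kN}.$$

Here $\Delta$ is of order $\delta$. Thus the smallest possible average variance is of order $\Delta^2/(kN)$, for gains $\Delta$ ranging from order $1/N$ to a constant. The example is exactly Bayesian, so requiring calibration on triples or larger groups would not raise the floor.

### 3.4 A floor without calibration

Let $\ell(h,z)\ge0$ be any bounded loss on examples $z=(x,y)$. The *weighted Gibbs learner* draws $h$ from the measure proportional to

$$\pi(dh)\exp\Big(-\sum_{i\le t}w_i\,\ell(h,z_i)\Big).$$

The weights $w_i\ge0$ are i.i.d. and independent of the task and data. We count them as part of the training set, so they are held fixed in $\mathrm{Var}$. Counting them as part of the seed could only increase the variance.

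**Definition 3.** The weights have **hazard rate at least $1/\kappa$** if $P(w>u)\le\kappa\,p(u)$ for almost every $u>0$, where $p$ is the density of the absolutely continuous part of their law.

Exponential weights of mean $\beta$, as in the weighted likelihood bootstrap (Newton and Raftery, 1994), have $\kappa=\beta$. A small perturbation of the ordinary Gibbs learner also qualifies. If each weight equals $\beta$, except that with probability $\varepsilon$ it is uniform on $[0,\beta]$, then $\kappa=\beta/\varepsilon$.

**Theorem 4.** *Consider a weighted Gibbs learner with any prior and task, whose weights have hazard rate at least $1/\kappa$. Let $N\ge1$, and let $R>0$ bound its mean test loss at sizes $N-1,\dots,2N-1$. Then for every $I\subseteq\{N,\dots,2N-1\}$,*

$$\sum_{t\in I}\sigma_{t+1}^2\ \ge\ \frac{\Delta_I^2}{3\kappa R}.$$

This is also optimal up to a constant.

**Theorem 5.** *Let $N\ge1$, $\kappa\ge1/N$ and $0<R\le1/2$. There is a Gibbs learner with exponential weights of mean $\kappa$ and mean test loss at most $R$ at every size, for which $\Delta\ge R/9$ and $\sigma_t^2\le81\Delta^2/(\kappa RN)$ for all $t$.*

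## 4 Additional results

### 4.1 The effect of approximate sampling

In the well-specified setting, the floor extends to any algorithm whose covariances are within a constant relative error of the posterior's.

**Theorem 6.** *Let $C$, $\rho_t$ and $\Delta_I$ refer to a well-specified sampler. Let $\tilde C$ and $\tilde\sigma_t$ refer to any other algorithm trained on the same data. If $0\le\eta\le1$ and*

$$\sum_{t\in I}\mathbb E\sum_{a,b}(\tilde C_{ab}-C_{ab})^2\le\eta^2\sum_{t\in I}\rho_t^2,$$

*then $\sum_{t\in I}\tilde\sigma_t^2\ge(1-\eta)\Delta_I^2/(8k)$.*

### 4.2 The effect of distribution shift

The proof of Theorem 4 uses only that $\mathrm{err}$ is a bounded function of $h$ which does not depend on the training set. It therefore applies to the error on any shifted distribution. If that error drops by $\Delta'$ between sizes $N$ and $2N$, then its average variance is at least $\Delta'^2/(3\kappa RN)$.

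Here $R$ is still the loss on the *training* distribution. The floor is therefore highest when the training distribution is nearly solved and shifted accuracy is still improving. This is one possible source of the excess variance that Jordan observes under shift, though we have not tested it.

### 4.3 The effect of removing assumptions

In the following binary examples $N\ge2$. A given one of $N$ equally likely objects first appears between draws $N+1$ and $2N$ with probability $\alpha(1-\alpha)\ge3/16$, where $\alpha=(1-1/N)^N\in[1/4,1/2]$.

**Calibration without sampling.** Take uniform inputs on $\{1,\dots,N\}\times\{1,\dots,M\}$, labeled by a uniformly random function of the first coordinate. The algorithm memorizes the first coordinates it has seen, and flips a separate fair coin at every remaining input. It is class-wise calibrated with $\Delta\ge3/32$, yet $\sigma_t^2\le1/(4NM)$. So class-wise calibration alone gives no floor.

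**Sampling without calibration.** Take $N$ equally likely inputs, all labeled 1. Let the prior label them independently, with odds $\theta\le1/2$ of being correct. The sampler has $\Delta\ge1/8$ and $\sigma_t^2\le\theta/N$, which can be arbitrarily small.

**Constant weights.** Use the same task and prior with the 0–1 loss, all weights equal to $\beta$, and $\theta=e^{-\beta/2}$. An unseen input has odds $\theta$ of being correct, and a seen input has odds at most $\theta$ of being wrong. Hence $\Delta\ge\frac3{16}\cdot\frac{1-\theta}{1+\theta}\ge\frac1{16}$, while $\sigma_t^2\le e^{-\beta/2}/N$. So Theorem 4 would be false for constant weights with $\kappa$ replaced by $\beta$.

## 5 Discussion

For a pair-calibrated sampler that is still learning, neither of Jordan's approximations can be exact. Its distribution-wise variance and its mean squared covariance are on average at least $\Delta^2/(8kN)$, and only the constant can be improved.

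For a sense of scale, Jordan reports CIFAR-10 accuracies of 87.5% with 10,000 training examples and 94.42% with 50,000. A pair-calibrated sampler with this learning curve would have a root-mean-square $\sigma_t$ of at least 0.0038% over that range. His estimate for SGD at the upper end is 0.033%, within an order of magnitude of the floor. This is only a comparison, since the theorem does not apply to SGD.

Our bounds are averages over training sets and need not hold for each one. Theorem 2 also uses pair calibration exactly. We leave two questions open. Does class-wise calibration alone force a sampler to have a floor of order $1/N$? Does the same floor hold for Gibbs learners with constant weights and a loss in $[0,1]$, with a constant depending on $\beta$?

## A Proofs

If $q_a=0$ or $q'_b=0$, the corresponding row or column of both $Q$ and $C$ vanishes. We omit such terms from sums.

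**Lemma 1** (Jordan, 2024). *Every algorithm has $\sigma_t^2=\mathbb E[C_{yy'}]$.*

*Proof.* We have $1-\mathrm{err}(h)=\mathbb E_{x,y}[h_y(x)]=\mathbb E_{x',y'}[h_{y'}(x')]$. By bilinearity, its variance is the average of $\mathrm{Cov}(h_y(x),h_{y'}(x'))$ over the two examples. ∎

**Lemma 2.** *For a sampler, the pair $\big((Q_{ay'}/q'_{y'})_a,\ y\big)$ at size $t$ has the same law as $(q,y)$ at size $t+1$. So does the pair $\big((Q_{yb}/q_y)_b,\ y'\big)$.*

*Proof.* Adding $(x',y')$ to the training set multiplies the distribution of $h$ by $h_{y'}(x')/q'_{y'}$. The mean of $h_a(x)$ then becomes $Q_{ay'}/q'_{y'}$. The enlarged training set consists of $t+1$ independent examples, and $(x,y)$ is still fresh. Exchanging the two examples gives the second claim. ∎

**Lemma 3.** *For $\gamma>0$, define*

$$g(v)=\Big(\frac1v-\frac1\gamma\Big)_+,\qquad \varphi(u)=\int_0^\infty\min(u,v)\,g(v)\,dv.$$

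*Then $0\le\varphi\le\gamma/2$ on $[0,\infty)$. Every random variable $r\ge0$ with mean $u>0$ satisfies*

$$\varphi(u)-\mathbb E\varphi(r)\ \ge\ \tfrac12\,g(u)\,\big(\mathbb E(u-r)_+\big)^2.$$

*Proof.* The first claim holds because $\int_0^\infty vg(v)\,dv=\gamma/2$.

By Jensen's inequality, $\min(u,v)-\mathbb E\min(r,v)$ is nonnegative for every $v$. For $v\le u$ it equals $\mathbb E(v-r)_+$. Since $g$ is nonincreasing,

$$\varphi(u)-\mathbb E\varphi(r)\ \ge\ g(u)\int_0^u\mathbb E(v-r)_+\,dv=\tfrac12\,g(u)\,\mathbb E\big[(u-r)_+^2\big].$$

A second use of Jensen's inequality finishes the proof. ∎

### A.1 Theorem 1

Given the task and training set, let

$$W(h)=\mathbb E_{x',y'}\Big[\frac{h_{y'}(x')}{q'_{y'}}\Big],\qquad \Lambda=\mathbb E_{x',y'}\Big[\frac1{q'_{y'}}\Big].$$

Class-wise calibration gives $\mathbb E\Lambda=\sum_bP(q'_b>0)\le k$. Since $0\le W\le\Lambda$ and $\langle W\rangle=1$, we have $\mathrm{Var}(W)\le\Lambda-1$. By Lemma 2,

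$$s_t=\mathbb E\Big[\frac{Q_{yy'}}{q'_{y'}}-q_y\Big]=\mathbb E\Big[\frac{C_{yy'}}{q'_{y'}}\Big]=-\mathbb E\,\mathrm{Cov}(\mathrm{err},W).$$

Cauchy–Schwarz yields $s_t^2\le(k-1)\sigma_t^2$. ∎

### A.2 Theorem 2

Fix $t$ between $\min I$ and $\max I$. Every row and column of $C$ sums to zero. Also $q$, $q'$ and $C$ are functions of $Q$.

**Step 1: variance dominates dependence.** By Lemma 1 and pair calibration,

$$\sigma_t^2=\mathbb E\sum_{a,b}Q_{ab}C_{ab}=\rho_t^2+\mathbb E\sum_{a,b}q_aq'_bC_{ab}.$$

The inputs $x,x'$ are i.i.d. given the task and training set. So the last term equals $\mathbb E\,\mathrm{Var}\big(\mathbb E_x\sum_aq_ah_a(x)\big)$, which is nonnegative. Thus $\sigma_t^2\ge\rho_t^2$.

**Step 2: the slope.** By Lemma 2 and pair calibration,

$$s_t=\mathbb E\Big[\frac{C_{yy'}}{q'_{y'}}\Big]=\mathbb E\sum_{a,b}(q_aq'_b+C_{ab})\frac{C_{ab}}{q'_b}=\mathbb E\sum_{a,b}\frac{C_{ab}^2}{q'_b}.$$

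The last step uses the zero row sums. This is Equation 2.

Fix $\gamma>0$ and take $g,\varphi$ from Lemma 3. Since $1/u\le1/\gamma+g(u)$,

$$s_t\le\frac{\rho_t^2}{\gamma}+\mathbb E\sum_bg(q'_b)\sum_aC_{ab}^2. \tag{3}$$

**Step 3: unlikely labels decrease a potential.** Let $\Phi_t=\mathbb E\sum_b\varphi(q'_b)$ at size $t$, so that $0\le\Phi_t\le k\gamma/2$. We now exchange the roles of the two examples. The second claim of Lemma 2, together with $P(y=a\mid Q)=q_a$, gives

$$\Phi_t-\Phi_{t+1}=\mathbb E\sum_b\Big[\varphi(q'_b)-\sum_aq_a\,\varphi\Big(\frac{Q_{ab}}{q_a}\Big)\Big].$$

Fix $Q$ and $b$. Let $r$ equal $Q_{ab}/q_a$ with probability $q_a$. Its mean is $q'_b$, and the mean of $(q'_b-r)_+$ is

$$\mu_b:=\sum_a(-C_{ab})_+.$$

Column $b$ of $C$ sums to zero, so its positive entries also sum to $\mu_b$. Hence $\sum_aC_{ab}^2\le2\mu_b^2$. By Lemma 3, the bracket above is at least $\frac12g(q'_b)\mu_b^2$. Therefore

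$$0\le\mathbb E\sum_bg(q'_b)\sum_aC_{ab}^2\le4(\Phi_t-\Phi_{t+1}). \tag{4}$$

**Step 4: summation.** The decrements of $\Phi$ are nonnegative from $\min I$ to $\max I$. Their sum over $I$ is therefore at most $k\gamma/2$. Equations 3 and 4 give

$$\Delta_I\le\frac1\gamma\sum_{t\in I}\rho_t^2+2k\gamma.$$

Equation 2 shows that $\Delta_I\ge0$, and the claim is trivial if $\Delta_I=0$. Otherwise, take $\gamma=\Delta_I/(4k)$ to obtain $\sum_{t\in I}\rho_t^2\ge\Delta_I^2/(8k)$. ∎

### A.3 Theorem 3

**Construction.** Take $K=4N$ equally likely inputs and let $J=\delta K$. Split the classes into $k_1=\lfloor k/2\rfloor$ *signal* classes and $k_2=\lceil k/2\rceil$ *background* classes.

To draw from $\pi$, mark a uniformly random set of exactly $J$ inputs. Give each marked input an independent uniform signal class, which it always outputs. At unmarked inputs, output the uniform distribution on background classes. The target $f$ is drawn from $\pi$.

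One observation of an input determines $f$ there. Suppose that $U$ inputs are unseen, and that $V$ of them are marked in $f$. The training set determines $V$, because the total number of marks is fixed. The sampler agrees with $f$ on seen inputs, and marks a uniform set of $V$ unseen inputs with fresh signal classes. For $t\le2N$ we have $U\ge2N$.

Let $O$ count the unseen inputs marked in both $h$ and $f$, and let $B$ count those among them with matching classes. There are $K-J-V+O$ inputs unmarked in both. Hence

$$K(1-\mathrm{err}(h))=J-V+B+\frac{K-J-V+O}{k_2}. \tag{5}$$

Over the seed, $O$ is hypergeometric, with $\mathrm{Var}(O)\le\langle O\rangle=V^2/U$. Given $O$, the count $B$ is binomial with parameters $O$ and $1/k_1$.

Put $\delta'=(J-1)/(K-1)\le1/2$. The marked set of $f$ is independent of the training inputs, so

$$\mathbb E[V\mid U]=\delta U,\qquad \mathbb E[V^2/U\mid U]=\delta+(U-1)\delta\delta'\le\delta^2K. \tag{6}$$

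**Variance.** Let $c=1/k_1+1/k_2\le2/k_1$. By the law of total variance,

$$\mathrm{Var}\Big(B+\frac O{k_2}\Big)=\frac1{k_1}\Big(1-\frac1{k_1}\Big)\langle O\rangle+c^2\,\mathrm{Var}(O)\le\frac4{k_1}\cdot\frac{V^2}U.$$

Equations 5 and 6 give $\sigma_t^2\le4\delta^2/(k_1K)\le3\delta^2/(kN)$, using $k_1\ge k/3$. Step 1 of Appendix A.2 gives $\rho_t^2\le\sigma_t^2$.

**Slope.** By Equation 6, the mean of Equation 5 given $U$ is a constant minus $\lambda U$, where

$$\lambda=\delta\,(1+1/k_2-c\delta').$$

Since $c\le1+1/k_2$ and $\delta'\le1/2$, we have $\delta/2\le\lambda\le2\delta$. Also $\mathbb EU=K(1-1/K)^t$, so

$$s_t=\frac\lambda K\Big(1-\frac1K\Big)^t\qquad(t<2N).$$

The last factor lies in $[1/2,1]$, which proves both bounds on $s_t$. ∎

### A.4 Theorem 4

**Integration by parts.** Define $m(u)=P(w>u)/p(u)$ where $p(u)>0$, and $m(u)=0$ elsewhere. Then reset $m$ to zero on a Lebesgue-null set which carries the singular part of the weight law and contains the exceptional points of Definition 3. This gives $0\le m\le\kappa$. For any $F$ with a bounded continuous derivative,

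$$\mathbb EF(w)-F(0)=\int_0^\infty F'(u)P(w>u)\,du=\mathbb E[m(w)F'(w)].$$

Write $m_i=m(w_i)$ and $\ell_i=\ell(h,z_i)$, and let subscripts on averages indicate the training set size. Let $G(h)$ be bounded. It may depend on the task, the examples and $w_1,\dots,w_{t-1}$, but not on $w_t$. As a function of $w_t$, the average $\langle G\rangle_t$ has derivative $-\mathrm{Cov}_t(G,\ell_t)$, and it equals $\langle G\rangle_{t-1}$ at $w_t=0$. Therefore

$$\mathbb E\langle G\rangle_{t-1}-\mathbb E\langle G\rangle_t=\mathbb E\,\mathrm{Cov}_t(G,m_t\ell_t). \tag{7}$$

**The slope is a covariance.** Let $H_t=\frac1t\sum_{i\le t}m_i\ell_i$. Take $G=\mathrm{err}$ in Equation 7. Exchangeability of the pairs $(z_i,w_i)$ gives

$$s_{t-1}=\mathbb E\,\mathrm{Cov}_t(\mathrm{err},H_t). \tag{8}$$

**The variance of $H_t$ telescopes.** Let $R_t$ be the mean test loss at size $t$, and let $A_t=\mathbb E\langle m_1\ell_1\rangle_t$. Taking $G=\ell_t$ in Equation 7 gives

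$$0\le\mathbb E[m_t\mathrm{Var}_t(\ell_t)]=R_{t-1}-\mathbb E\langle\ell_t\rangle_t.$$

It follows that

$$\mathbb E\,\mathrm{Var}_t(m_t\ell_t)\le\kappa R_{t-1},\qquad 0\le A_t\le\kappa\,\mathbb E\langle\ell_t\rangle_t\le\kappa R_{t-1}.$$

For $t\ge2$, taking $G=m_1\ell_1$ gives $\mathbb E\,\mathrm{Cov}_t(m_1\ell_1,m_t\ell_t)=A_{t-1}-A_t$. Expanding the variance of $H_t$ and using exchangeability,

$$t\,\mathbb E\,\mathrm{Var}_t(H_t)\le\kappa R_{t-1}+(t-1)(A_{t-1}-A_t).$$

Sum over $N<t\le2N$ and discard the nonpositive term $-(2N-1)A_{2N}$:

$$N\sum_{t=N+1}^{2N}\mathbb E\,\mathrm{Var}_t(H_t)\le\kappa RN+NA_N+\sum_{t=N+1}^{2N-1}A_t\le3\kappa RN.$$

Finally, Equation 8 and Cauchy–Schwarz give

$$\Delta_I^2\le\Big(\sum_{t\in I}\sigma_{t+1}^2\Big)\Big(\sum_{t\in I}\mathbb E\,\mathrm{Var}_{t+1}(H_{t+1})\Big)\le3\kappa R\sum_{t\in I}\sigma_{t+1}^2.\qquad∎$$

### A.5 Theorem 5

Let the task be a point mass, and put $K=\lceil\kappa N\rceil$. A hypothesis is a string of $K$ bits, and it errs with probability equal to its fraction of ones. The loss is this error rate. Under the prior, the bits are independent with mean $R$.

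Let $u=\frac1K\sum_{i\le t}w_i$. After training, the bits are independent with mean

$$\psi(u)=\frac{Re^{-u}}{1-R+Re^{-u}}\le R.$$

So the mean test loss is at most $R$, and $\sigma_t^2\le R/K\le R/(\kappa N)$.

We also have $-\psi'=\psi(1-\psi)\ge\frac R2e^{-u}$. Integrate this between the values of $u$ at sizes $N$ and $2N$, and take expectations:

$$\Delta\ge\frac R2(\alpha-\alpha^2),\qquad \alpha=(1+\kappa/K)^{-N}.$$

Since $\kappa N/K\in[1/2,1]$, we have $1/e\le\alpha\le2/3$. Thus $\alpha-\alpha^2\ge2/9$ and $\Delta\ge R/9$. It follows that $\sigma_t^2\le R/(\kappa N)\le81\Delta^2/(\kappa RN)$. ∎

### A.6 Theorem 6

Given the training set and $x,x'$, the labels $(y,y')$ have law $Q$, and $\tilde C$ is determined. By Lemma 1,

$$\tilde\sigma_t^2=\mathbb E\sum_{a,b}C_{ab}\tilde C_{ab}+\mathbb E\sum_{a,b}q_aq'_b\tilde C_{ab}.$$

The second term is the expected variance of $\mathbb E_x\sum_aq_ah_a(x)$ under the other algorithm, so it is nonnegative. Write $\tilde C=C+(\tilde C-C)$ in the first term, sum over $I$, and apply Cauchy–Schwarz. This gives

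$$\sum_{t\in I}\tilde\sigma_t^2\ge(1-\eta)\sum_{t\in I}\rho_t^2.$$

Theorem 2 completes the proof. ∎
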